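\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{objection}{Objection}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newenvironment{response}{\noindent\textbf{Response.} }{\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\EX}{EX}
\DeclareMathOperator{\fat}{fat}
\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\bra}[1]{\left\langle#1\right|}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\R}{\mathrm{R}}
\begin{document}

\title{The Effective Size of Quantum Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An operation on $n$ qubits has about $16^{n}$ parameters, while a function on $n$ bits has a truth table of $n2^{n}$ bits. We ask how many qubits it takes to describe an operation well enough to predict an experiment chosen later. The answer depends on the number $t$ of coherent rounds in the experiment. For any fixed number of uses and any small fixed error, it is $\Theta(n2^{(2-1/t)n})$. It follows that ``pretty-good process tomography'' of an arbitrary channel takes $\Theta(n2^{n})$ training experiments, just as for a classical function, even if the probes are entangled across several parallel uses. We also show that the shortest classical description of a unitary has $\Theta(2^{(2-1/(2t))n})$ bits.
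\end{abstract}

\section{Introduction}

Imagine a sealed box that takes in $n$ qubits and hands back $n$ qubits. We want to keep a record of the box, from which we can later predict its behavior in an experiment of someone else's choosing. How large does the record have to be?

If the box computes a classical function, we keep its truth table, which has $n2^{n}$ bits. If it ignores its input and emits a quantum state, we keep a few copies of the state, which take $O(n)$ qubits. This second observation underlies Aaronson's theorem \cite{aar} that a state can be learned from $O(n)$ sample measurements, if the goal is to predict most further measurements from the same distribution. In that sense a quantum state is no larger than a classical string.

Aaronson also noted that learning an \textit{operation} must take exponentially many samples, since operations include truth tables. Later work has therefore concentrated on special classes of operations. But are truth tables the \textit{only} obstacle? A unitary has $4^{n}$ parameters and a general channel about $16^{n}$. Is this surplus invisible, as it is for states, or can an experiment that uses the box a few times detect it?

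We show that the surplus comes into view gradually. As long as the box is used in parallel, on inputs entangled in any way, it is no larger than a truth table. If its output can be processed coherently and fed back in once, its size jumps from $n2^{n}$ to $n2^{3n/2}$. With three rounds the size is $n2^{5n/3}$, and so on. The number of uses affects only the prefactor.

The upper bound is a short variance calculation, and it yields a learning theorem for arbitrary channels. The lower bound takes more work. It cannot come from hiding a classical problem in the box, since any classical box has a description of size $O(n2^{n})$. Instead we use random rotations, together with a new moment inequality for matrix-valued polynomials.

\subsection{Statement of Results}

Let $\Phi$ be a \textit{channel} on $n$ qubits, meaning a completely positive, trace-preserving map. An \textit{$(r,t)$-experiment} $X$ is a known quantum circuit with $r$ empty $n$-qubit slots, arranged in at most $t$ layers. Slots in the same layer act on disjoint registers. Before, between and after the layers, the circuit can apply any operations to any number of qubits. At the end it accepts or rejects. We write $p_{X}(\Phi)$ for the acceptance probability when every slot is filled with $\Phi$.

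A \textit{description scheme} assigns a $q$-qubit state $\omega_{\Phi}$ to every channel, and a measurement with real outcomes to every $(r,t)$-experiment. It has \textit{accuracy} $\gamma$ if, for all $\Phi$ and $X$, measuring $\omega_{\Phi}$ gives a number within $\gamma$ of $p_{X}(\Phi)$ with probability at least $\frac23$. We allow the state and the measurement to depend on a shared random string. Let $\Q_{r,t}(n,\gamma)$ be the least possible $q$. This is the quantum one-way communication cost of estimating $p_X(\Phi)$, when Alice knows $\Phi$ and Bob knows $X$.

\begin{theorem}
\label{main}There are constants $c,C>0$ such that, whenever $1\le t\le\min\{r,n\}$ and $0<\gamma\le\frac1{50}$,
\[
\frac{c}{t^{4}}\,n2^{(2-1/t)n}\;\le\;\Q_{r,t}(n,\gamma)\;\le\;\frac{Cr^{2}}{\gamma^{2}}\,n2^{(2-1/t)n}.
\]
The lower bound holds even if $\Phi$ is promised to be unitary. The upper bound holds for all $r,t\geq1$ and $0<\gamma\le1$, without shared randomness.
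\end{theorem}

The upper bound implies that any channel that fits enough randomly drawn experiments will predict most of the others.

\begin{theorem}
\label{learn}There is a constant $C$ for which the following holds. Let $\Phi$ be an $n$-qubit channel and $\mathcal{D}$ a distribution over $(r,t)$-experiments. Let $\varepsilon,\gamma,\delta,\eta\in(0,\frac12)$ with $\gamma\varepsilon\ge7\eta$. Draw $X_{1},\ldots,X_{m}$ independently from $\mathcal{D}$, where
\[
m\ge\frac{C}{\gamma^{2}\varepsilon^{2}}\left(\frac{r^{2}n2^{(2-1/t)n}}{\gamma^{2}\varepsilon^{2}}\log^{2}\frac{1}{\gamma\varepsilon}+\log\frac1\delta\right).
\]
Then with probability at least $1-\delta$, every channel $\Psi$ with $|p_{X_{i}}(\Psi)-p_{X_{i}}(\Phi)|\le\eta$ for all $i$ satisfies
\[
\Pr_{X\in\mathcal{D}}\left[\,|p_{X}(\Psi)-p_{X}(\Phi)|>\gamma\,\right]\le\varepsilon.
\]
\end{theorem}

Classical functions already force $m=\Omega(n2^{n})$. So for $t=1$, with the other parameters fixed, the sample complexity is $\Theta(n2^{n})$.

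\subsection{Objections and Variations}

\begin{objection}
A channel is determined by its Choi state. Why not just apply the learning theorem for states?
\end{objection}

\begin{response}
An error $\gamma$ on the Choi state can grow to an error $2^{n}\gamma$ on a chosen input. So the direct approach gives $O(n4^{n})$ samples for one use, and treating $r$ uses as one large channel multiplies the exponent by $r$. We save in two ways. The observable that represents an experiment is positive, so its variance is bounded by its norm rather than the square of its norm. And $\ell$ copies of the Choi state contain about $\ell^{r}$ ordered $r$-tuples, all of which a single measurement can exploit.
\end{response}

\begin{objection}
The lower bound in Theorem \ref{main} concerns all experiments. A learner only has to predict most of them.
\end{objection}

\begin{response}
We prove it on average over a distribution of pairs $(\Phi,X)$; see Theorem \ref{lower}. Take $\mathcal{D}$ to be the conditional distribution of $X$ given $\Phi$. Then a learner that predicts correctly with overall probability $\frac23$ must output a hypothesis as long as Theorem \ref{main} says. This holds however many samples it sees, and even if the hypothesis is a quantum state.
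\end{response}

\begin{objection}
For $t\ge2$, a long hypothesis need not mean a large training set.
\end{objection}

\begin{response}
True, and here our results are incomplete. We determine the length of the description for every fixed $t$, but the number of training experiments only for $t=1$. For larger $t$, we know only that this number is between $\Omega(n2^{n})$ and $O(n2^{(2-1/t)n})$.
\end{response}

\begin{objection}
Experimenters routinely choose their next step after looking at earlier results. Doesn't that make $t$ large?
\end{objection}

\begin{response}
Only \textit{coherent} rounds count. Suppose an experiment runs in stages. Each stage has at most $t$ layers and a prescribed number of slots, and passes only classical information to the next. Then our upper bounds hold unchanged, with $r$ the total number of slots. We check this at the end of the proof of Lemma \ref{norm}.
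\end{response}

\begin{objection}
What if the box remembers its earlier uses?
\end{objection}

\begin{response}
Then it is much larger, and we can determine its learning complexity as well. Define a \textit{$t$-step device} as a box with a private quantum memory, which $t$ times in a row receives $n$ qubits and returns $n$ qubits. An experiment interacts once with the device, in any coherent way. The fat-shattering dimension, which governs sample complexity, is defined in Section \ref{FAT}.

\begin{theorem}
\label{memory}Fix $t$ and $0<\gamma\le\frac14$. For $t$-step devices, both the description length at accuracy $\gamma$ and the $\gamma$-fat-shattering dimension are $\Theta(n2^{(2t-1)n})$.
\end{theorem}

For classical devices the corresponding figure is $n2^{tn}$.
\end{response}

\begin{objection}
A record that consists of qubits cannot be written in a notebook.
\end{objection}

\begin{response}
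For unitaries, we can say exactly what it costs to insist on bits. Define $\R_{r,t}(n,\gamma)$ in the same way as $\Q_{r,t}(n,\gamma)$, except that $\Phi$ is unitary and its description is a classical string.

\begin{theorem}
\label{classical}There are constants $c,C>0$ such that, whenever $1\le t\le\min\{r,n\}$ and $0<\gamma\le\frac1{50}$,
\[
\frac{c}{t^{2}}\,2^{(2-1/(2t))n}\;\le\;\R_{r,t}(n,\gamma)\;\le\;\frac{Cr^{2}}{\gamma^{2}}\,2^{(2-1/(2t))n}.
\]
\end{theorem}

So up to a factor of $n$, a quantum description lasts for twice as many rounds as a classical description of the same length.
\end{response}

\subsection{Related Work}

\textbf{Learning Quantum Operations}

Cheng, Hsieh, and Yeh \cite{chy} showed that an unknown two-outcome measurement can be learned from $\Theta(2^{n})$ samples. Caro and Datta \cite{cd} and Raza et al.\ \cite{rcek} obtained polynomial bounds for restricted classes, such as channels with small circuits. The latter paper also gives exponential lower bounds for learning general channels online. We have not found the order $n2^{n}$ established for general channels, or any treatment of how description length depends on coherent depth.\medskip

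\noindent\textbf{Programmable Processors}

The closest earlier work concerns storing a gate in a quantum state. If the gate must later act on an \textit{unknown} input with small error, the cost grows like $4^{n}$, as shown by Yang, Renner, and Chiribella \cite{yrc}. Muguruza and Speelman \cite{ms} considered a single use on a \textit{known} pure input. They showed that $O(2^{n})$ copies of the Choi state suffice, and gave a lower bound using random access codes. So that special case of our upper bound is theirs. Theorem \ref{main} covers the range between these two results. The input to a second round is neither known nor arbitrary, since it was produced by the gate being described.\medskip

\noindent\textbf{Sources of Our Techniques}

The representation of experiments by positive operators is due to Gutoski and Watrous \cite{gw} and to Chiribella, D'Ariano, and Perinotti \cite{cdp}. Our estimator is a quantum U-statistic \cite{gb}, and its analysis follows Hoeffding \cite{hoeff}. Our classical description adapts Raz's way of describing a vector by a correlated random vector \cite{raz}.

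Our hard experiment is a relative of Raz's communication problem \cite{raz} and of $k$-fold Forrelation \cite{aa}. The idea of switching on a Gaussian correlation gradually, and bounding only the derivative, comes from Raz and Tal \cite{rt} and from Bansal and Sinha \cite{bs}. Exponents of a similar shape occur for Hidden Hypermatching \cite{vy,swy}, where the quantum lower bound uses the matrix hypercontractive inequality \cite{brw}. We need a different inequality. Its proof restricts a multiplication operator to low degrees, in the spirit of the Kikuchi method \cite{wam}.

\subsection{Implications}

The moral of \cite{aar} is that the exponential number of parameters in a state overstates its size as a hypothesis. Theorem \ref{learn} extends that moral to operations used in parallel. For eight qubits, the scale that matters for prediction is $8\cdot2^{8}=2048$, rather than the roughly four billion parameters of a channel. (We have not tried to optimize the constants.)

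Theorem \ref{main} shows where the moral ends. Two coherent uses already expose exponentially more of a quantum gate than any classical gate contains. This is so even though the experiment outputs a single bit, whose bias we only want to constant accuracy.

There is also a consequence for quantum oracles. Suppose a bounded-error algorithm makes $\operatorname{poly}(n)$ calls, in $t$ rounds, to an $n$-qubit oracle. Suppose also that, by choosing the oracle, we can make the algorithm compute any Boolean function on $k$ bits. Then Corollary \ref{fatcor} gives $k\le(2-1/t)n+O(\log n)$. In particular, a quantum oracle that is queried in parallel can address only $O(\log n)$ more input bits than a classical one.

\section{Describing and Learning Operations}

Here we outline the upper bounds. Proofs are collected in Appendix \ref{PROOFS}. Throughout, $N=2^{n}$, and $\|\cdot\|$ applied to a matrix is the operator norm.

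\subsection{Experiments as Observables}

Let $\ket{\Omega}=N^{-1/2}\sum_{i}\ket{i}\ket{i}$. The \textit{Choi operator} of a completely positive map $\Phi$ is $J_{\Phi}=(\mathrm{id}\otimes\Phi)(\ket{\Omega}\bra{\Omega})$. If $\Phi$ is a channel, this is a state on $2n$ qubits. We call its two halves the input and output registers.

\begin{lemma}
\label{norm}For every $(s,t)$-experiment there is a unique operator $T$ with the following property. If the slots are filled with any completely positive maps $\Phi_{1},\ldots,\Phi_{s}$, then the weight of the accepting outcome is $\Tr\left(T(J_{\Phi_{1}}\otimes\cdots\otimes J_{\Phi_{s}})\right)$. Moreover
\[
T\succeq0,\qquad\Tr T\le N^{2s},\qquad\|T\|\le N^{(2-1/t)s}.
\]
\end{lemma}

What makes the lemma useful is that filling some slots with $\Phi$ leaves another experiment with at most $t$ layers. So we can apply it to every subset of the slots, and obtain the following.

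\begin{theorem}
\label{copies}Let $0<\gamma\le1$ and $\ell=\lceil6r^{2}N^{2-1/t}/\gamma^{2}\rceil$. For every $(r,t)$-experiment $X$ there is an observable that, for every channel $\Phi$, has mean $p_{X}(\Phi)$ and variance at most $\gamma^{2}/3$ in the state $J_{\Phi}^{\otimes\ell}$.
\end{theorem}

By Chebyshev's inequality, $\Q_{r,t}(n,\gamma)\le2n\ell$. This is the upper bound of Theorem \ref{main}.

\subsection{From Descriptions to Learning\label{FAT}}

Let $\mathcal{C}$ be a class of functions into $[0,1]$. Points $x_{1},\ldots,x_{k}$ are \textit{$\gamma$-fat-shattered} if there are thresholds $\theta_{1},\ldots,\theta_{k}$ such that every sign pattern $b\in\{\pm1\}^{k}$ has an $F\in\mathcal{C}$ with $b_{i}(F(x_{i})-\theta_{i})\ge\gamma$ for all $i$. The largest such $k$ is $\fat_{\mathcal{C}}(\gamma)$. We use the same two results as \cite{aar}.

\begin{theorem}[Ambainis et al.\ \cite{antv}]
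\label{rac}Suppose $k$-bit strings are encoded in $q$ qubits, so that any one bit can be recovered with error probability at most $\frac13$. Then $k=O(q)$.
\end{theorem}

\begin{theorem}[Bartlett and Long \cite{bl}, as stated in Corollary 2.4 of \cite{aar}]
\label{occam}Let $F\in\mathcal{C}$ and $\gamma\varepsilon\ge7\eta$. Draw $m$ points independently from a distribution $\mathcal{D}$, where
\[
m\ge\frac{C}{\gamma^{2}\varepsilon^{2}}\left(\fat_{\mathcal{C}}\left(\frac{\gamma\varepsilon}{35}\right)\log^{2}\frac1{\gamma\varepsilon}+\log\frac1\delta\right)
\]
and $C$ is a universal constant. Then with probability at least $1-\delta$, every member of $\mathcal{C}$ that is within $\eta$ of $F$ on the sample is within $\gamma$ of $F$ outside a set of $\mathcal{D}$-measure at most $\varepsilon$.
\end{theorem}

Let $\mathcal{C}_{n,r,t}$ consist of the functions $X\mapsto p_{X}(\Phi)$ on $(r,t)$-experiments. If $k$ experiments are $\gamma$-fat-shattered, then descriptions of accuracy $\gamma/2$ encode $k$ bits as in Theorem \ref{rac}. To read the $i^{th}$ bit, we compare the $i^{th}$ estimate with $\theta_{i}$. Hence:

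\begin{corollary}
\label{fatcor}$\fat_{\mathcal{C}_{n,r,t}}(\gamma)=O\left(r^{2}n2^{(2-1/t)n}/\gamma^{2}\right)$.
\end{corollary}

Theorem \ref{learn} now follows from Theorem \ref{occam}. For the converse at $t=1$, consider the channels that measure their input $x$ and return $f(x)$, for $f:\{0,1\}^{n}\to\{0,1\}^{n}$. The $n2^{n}$ experiments ``send $x$ and read the $i^{th}$ output bit'' can be given any pattern of deterministic outcomes. If $f$ and the experiments are uniformly random, a learner can only guess on the ones it has not seen. So it needs $\Omega(n2^n)$ samples.

\section{Limits on Short Descriptions}

\subsection{A Hard Experiment\label{HARD}}

Split the $n$ qubits into an index register of $\lceil\log_{2}2t\rceil$ qubits and a data register of dimension $d\ge2^{n}/(4t)$. Alice holds $d\times d$ real orthogonal matrices $A=(A_{1},\ldots,A_{2t})$. When the index is $j$, her gate $U_{A}$ applies $A_{j}$ to the data if $j\le t$, and $A_{j}^{\mathsf T}$ if $t<j\le2t$. On the remaining indices it does nothing.

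Bob holds orthogonal matrices $B=(B_{1},\ldots,B_{2t-1})$ and nonzero vectors $u,v\in\mathbb{R}^{d}$. Write $\hat u=u/\|u\|$, and put
\[
W=A_{2t}B_{2t-1}A_{2t-1}\cdots B_{1}A_{1}.
\]
Bob's experiment starts from $(\ket0\ket{\hat u}+\ket1\ket{\hat v})/\sqrt2$. In round $j$, it sets the index to $j$ in the first branch and to $2t+1-j$ in the second, calls the gate, and uncomputes the index. It then applies $B_{j}$ in the first branch and, if $j<t$, applies $B_{2t-j}^{\mathsf T}$ in the second. After $t$ rounds the branches hold
\[
B_{t}A_{t}\cdots B_{1}A_{1}\hat u\qquad\text{and}\qquad A_{t+1}^{\mathsf T}B_{t+1}^{\mathsf T}\cdots B_{2t-1}^{\mathsf T}A_{2t}^{\mathsf T}\hat v.
\]
The experiment accepts if the control qubit is found in $\ket+$, which happens with probability $\frac12(1+\hat v^{\mathsf T}W\hat u)$. This is a $(t,t)$-experiment. Adding dummy slots makes it an $(r,t)$-experiment for any $r\ge t$.

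For $|\rho|<1$, define a distribution $\mathcal{P}_{\rho}$ as follows. All the matrices are independent and Haar-random. The vectors $u$ and $g$ are independent standard Gaussians, and $v=\rho Wu+\sqrt{1-\rho^{2}}\,g$.

\begin{theorem}
\label{lower}Let $D=d-1$ exceed a suitable absolute constant. Draw $(A,B,u,v)$ from the equal mixture of $\mathcal{P}_{1/20}$ and $\mathcal{P}_{-1/20}$. Suppose that a $q$-qubit description of $U_{A}$ lets Bob estimate his acceptance probability to within $\frac1{50}$, with overall probability at least $\frac23$. Then
\[
q>\frac{D^{2-1/t}\ln D}{256\,t^{2}}.
\]
If the description is classical, then $q>\frac18D^{2-1/(2t)}$.
\end{theorem}

For $t\le n$ and large $n$, we have $D\ge2^{n}/(8t)$ and $\ln D=\Omega(n)$. So Theorem \ref{lower} gives the lower bounds in Theorems \ref{main} and \ref{classical}. Small $n$ is absorbed into the constant $c$, since an empty description is never enough.

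\subsection{Overview of the Argument}

Let $\omega_{A}$ be Alice's description. Let $O(B,u,v)$ be a Hermitian operator of norm at most $1$, representing Bob's guess for the sign of $\rho$. Define
\[
F(\rho)=\EX_{\mathcal{P}_{\rho}}\left[\Tr\left(\omega_{A}O(B,u,v)\right)\right].
\]
If the description works, then $F$ has a steep slope somewhere near $0$. We show that the slope is controlled by a polynomial that is linear in each of Alice's matrices.

Call a family $(Y_{\alpha})_{\alpha\in[M]^{2t}}$ of Hermitian matrices \textit{normalized} if $\sum_{\alpha}Y_{\alpha}^{2}\preceq I$. For $x_{1},\ldots,x_{2t}\in\mathbb{R}^{M}$, put
\[
H_{Y}(x_{1},\ldots,x_{2t})=\sum_{\alpha}x_{1}(\alpha_{1})\cdots x_{2t}(\alpha_{2t})\,Y_{\alpha}.
\]
When $M=D^{2}$, we view each $x_{j}$ as a $D\times D$ matrix. Let $\beta(q)$ be the supremum of $\EX\|H_{Y}\|$ over normalized families on $q$ qubits, where the arguments are independent Haar-random orthogonal matrices. Let $\beta_{\mathrm{diag}}(q)$ be the same supremum over families of diagonal matrices.

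\begin{lemma}
\label{slope}For $|\rho|<\frac12$, we have $|F'(\rho)|\le2+2D^{-(2t-1)/2}\beta(q)$. If every $O(B,u,v)$ is diagonal, then $\beta$ can be replaced by $\beta_{\mathrm{diag}}$.
\end{lemma}

Since the matrices have dimension $2^{q}$, bounding $\beta(q)$ calls for moments of order about $q$. The final exponent therefore depends on exactly how fast those moments grow. We first treat random signs.

\begin{lemma}
\label{moment}Let $Y$ be normalized, let $k\ge1$ be an integer with $2tk<M$, and put $\mu=\ln\frac{M}{2tk}$. For independent uniform $x_{1},\ldots,x_{2t}\in\{\pm1\}^{M}$,
\[
\EX\left[H_{Y}^{2k}\right]\preceq\left(\frac{16Mtk}{\mu}\right)^{tk}I.
\]
\end{lemma}

After taking $(2k)^{th}$ roots, the bound grows like $k^{t/2}$. Hypercontractive estimates for a polynomial of degree $2t$ carry a factor $k^{t}$, and paying that on top of $M^{t/2}$ would give nothing beyond the truth-table bound. The factor $\mu$ is the source of the factor $n$ in our lower bound.

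\begin{corollary}
\label{haar}Let $q\ge1$. If $2tq<D^{2}$ and $\mu=\ln\frac{D^{2}}{2tq}$, then $\beta(q)\le\sqrt2\,(64tq/\mu)^{t/2}$. For every $q\geq1$, we have $\beta_{\mathrm{diag}}(q)\le\sqrt2\,(4q/D)^{t}$.
\end{corollary}

Below the thresholds of Theorem \ref{lower}, these bounds give $|F'|\le4$, which is too small.

\section{Open Problems}

The main question we leave is whether coherent reuse increases the number of \textit{training experiments}, as it increases the length of the hypothesis. Already for two rounds, the fat-shattering dimension could be anywhere from $n2^{n}$ to $n2^{3n/2}$. Theorem \ref{main} shows that a better upper bound cannot come from a better description scheme.

Second, what is the right dependence on $r$? For parallel uses our bound is quadratic, and we do not know whether a linear bound holds.

Finally, does Theorem \ref{classical} extend from unitaries to all channels? Our upper bound uses the fact that the Choi state is pure.

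\section{Appendix: Proofs\label{PROOFS}}

\begin{proof}[Proof of Lemma \ref{norm}]
By dilation, we can assume the experiment starts in a pure state, applies an isometry before each layer, and ends with an accepting operator $0\preceq E\preceq I$. For an $N\times N$ matrix $K$, write $\ket{K}=(I\otimes K)\ket{\Omega}$. The Choi operator of a map is the sum of $\ket K\bra K$ over its Kraus operators.

Put arbitrary matrices $K_{i}$ in the slots. The vector just after layer $j$ is multilinear in the matrices used so far. So it equals $\Lambda_{j}(\bigotimes_{i}\ket{K_{i}})$ for a linear map $\Lambda_{j}$. Set $G_{j}=\Lambda_{j}^{\dag}\Lambda_{j}$, with $G_{0}=1$. Then $T=\Lambda_{t}^{\dag}E\Lambda_{t}$ has the required property, and $0\preceq T\preceq G_{t}$. It is unique because tensor products of positive operators span all operators.

Suppose layer $j$ has $s_{j}$ slots, and let $N_{j}=N^{s_{j}}$. Multiplying one of its matrices on the left by a unitary just applies that unitary to the resulting vector. So $G_{j}$ commutes with all unitaries on each output register of layer $j$. Thus $G_{j}=G_{j}'\otimes I$, with the identity acting on those registers. Next, fill layer $j$ with completely depolarizing channels. They preserve trace, and their joint Choi state is $I/N_{j}^{2}$. Hence
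\[
\Tr_{\mathrm{in}}G_{j}'=N_{j}G_{j-1},
\]
where the partial trace is over the input registers of layer $j$. This has three consequences:
\[
\Tr G_{j}=N_{j}^{2}\Tr G_{j-1},\qquad\|G_{j}\|\le\Tr G_{j}'=N_{j}\Tr G_{j-1},\qquad\|G_{j}\|\le N_{j}^{2}\|G_{j-1}\|.
\]
For the last, average $G_{j}'$ over conjugation by the $N_{j}^{2}$ Pauli operators on the input registers. The average is $(\Tr_{\mathrm{in}}G_{j}')\otimes I/N_{j}=G_{j-1}\otimes I$, and it dominates the single term $G_{j}'/N_{j}^{2}$.

The first consequence gives $\Tr T\le N^{2s}$. Now pick a layer $j$ with $s_{j}\ge s/t$. Use the first consequence before that layer, the second at it, and the third after it. The result is $\|T\|\le N^{2s-s_{j}}\le N^{(2-1/t)s}$.

Finally, consider an experiment that runs in stages joined by classical feedback. Its operator is a sum, over accepting transcripts $(o_{1},o_{2},\ldots)$, of products $T_{o_{1}}\otimes T_{o_{2}|o_{1}}\otimes\cdots$ of positive operators. For each history, summing over the outcomes of a stage gives the operator of an experiment with at most $t$ layers. Bounding these sums one at a time, starting with the last stage, gives the same norm bound. The trace bound again follows by inserting depolarizing channels.
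\end{proof}

\begin{proof}[Proof of Theorem \ref{copies}]
Write $J=J_{\Phi}$, $p=p_{X}(\Phi)$, and $\kappa=N^{2-1/t}$. Let $T$ be the operator of $X$. For $S\subseteq[r]$, put
\[
T_{S}=\Tr_{[r]\setminus S}\left(T\,(I_{S}\otimes J^{\otimes([r]\setminus S)})\right).
\]
By uniqueness, $T_{S}$ is the operator of the experiment obtained by filling the slots outside $S$ with $\Phi$. So $0\preceq T_{S}\preceq\kappa^{|S|}I$ and $\Tr(T_{S}J^{\otimes S})=p$. Therefore
\begin{equation}
\Tr\left(T_{S}^{2}J^{\otimes S}\right)\le\kappa^{|S|}.\label{second}
\end{equation}

For an injection $f:[r]\to[\ell]$, let $T^{f}$ be $T$ acting on copies $f(1),\ldots,f(r)$. Our observable is the average of $T^{f}$ over all $f$. It does not depend on $\Phi$, and its mean is $p$. Its second moment is the average of $\Tr(T^{f}T^{g}J^{\otimes\ell})$ over independent $f$ and $g$.

If the images of $f$ and $g$ are disjoint, this term equals $p^{2}$. Suppose instead that they share $s\ge1$ copies. Tracing out the other copies leaves $\Tr(T_{S}T_{S'}J^{\otimes s})$ for some sets $S,S'$ of size $s$, with their tensor factors suitably ordered. By Cauchy--Schwarz and (\ref{second}), this is at most $\kappa^{s}$ in absolute value. The probability of sharing $s$ or more copies is at most $\binom rs(r/\ell)^{s}$. So the variance is at most
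\[
\sum_{s\ge1}\binom rs\left(\frac{r\kappa}{\ell}\right)^{s}\le e^{r^{2}\kappa/\ell}-1\le e^{\gamma^{2}/6}-1\le\frac{\gamma^{2}}3.
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{memory}]
Dilate the device to a sequence of isometries, and expand its private register in a basis after each step. For each final basis state $z$, the action of the device is then a sum over tuples of matrices $(K_{1},\ldots,K_{t})$. Let $\ket{K^{z}}$ be the corresponding sum of the vectors $\ket{K_{1}}\otimes\cdots\otimes\ket{K_{t}}$. Then $J=\sum_{z}\ket{K^{z}}\bra{K^{z}}$ is the $2tn$-qubit state obtained by feeding the device halves of $t$ copies of $\ket\Omega$.

By linearity of $\Lambda_{t}$, an experiment accepts with probability $\Tr(TJ)$. Here $T$ is as in Lemma \ref{norm}, with one slot per layer. Thus $\Tr(T^{2}J)\le\|T\|\le N^{2t-1}$, and averaging over $\lceil3N^{2t-1}/\gamma^{2}\rceil$ copies of $J$ gives accuracy $\gamma$. This bounds the description length. By Theorem \ref{rac}, it also bounds the fat-shattering dimension.

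For the lower bounds we use superdense coding. The device measures its first input, obtaining $n$ bits. At each of the first $t-1$ steps, it returns half of a fresh copy of $\ket\Omega$. The experimenter applies one of the $4^{n}$ Pauli operators and sends the register back, and the device identifies the operator. At step $t$ the device thus holds a string $x$ of $(2t-1)n$ bits chosen by the experimenter. It returns $f(x)\in\{0,1\}^{n}$. As $f$ varies, this shatters $n2^{(2t-1)n}$ experiments with deterministic outcomes. Theorem \ref{rac} transfers the bound to description length. (If the scheme uses shared randomness, first fix an $O(1)$-fold amplification of it to a good random string, and restrict $f$ to a code of constant rate and distance; or, equivalently, use the entropy form of the bound in \cite{antv}, which is unaffected by shared randomness.)
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{classical}]
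Let $\Phi$ be conjugation by $U$, and let $w=\ket U$, which is a unit vector. Write $T=\Gamma^{\dag}\Gamma$. For $S\subseteq[r]$, let $\Gamma_{S}$ be $\Gamma$ with $w$ inserted in the slots outside $S$, so that $\Gamma_{S}^{\dag}\Gamma_{S}=T_{S}$. Put $\kappa'=N^{2-1/(2t)}$. By Lemma \ref{norm}, the Frobenius norm of $T_S$ satisfies $\|T_{S}\|_{F}\le(\|T_{S}\|\Tr T_{S})^{1/2}\le(\kappa')^{|S|}$. Hence
\[
\|\Gamma_{S'}^{\dag}\Gamma_{S}\|_{F}^{2}=\Tr\left(\Gamma_{S}\Gamma_{S}^{\dag}\Gamma_{S'}\Gamma_{S'}^{\dag}\right)\le\|T_{S}\|_{F}\|T_{S'}\|_{F}\le(\kappa')^{|S|+|S'|}.
\]

Let $\lambda=24r\kappa'/\gamma^{2}$. Suppose Bob holds the $2r$ vectors $w_{i}=w+g_{i}/\sqrt\lambda$ and $w_{i}'=w+g_{i}'/\sqrt\lambda$, where the $g_i,g_i'$ are independent standard complex Gaussians. He outputs the real part of
\[
\tilde p=\left\langle w_{1}'\otimes\cdots\otimes w_{r}',\;T(w_{1}\otimes\cdots\otimes w_{r})\right\rangle.
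\]
Expand $\tilde p$ according to the sets $S,S'$ of factors that contribute noise. The terms are orthogonal in $L^{2}$, and the term with $S=S'=\emptyset$ is $p=p_X(\Phi)$. So
\[
\EX|\tilde p-p|^{2}=\sum_{(S,S')\ne(\emptyset,\emptyset)}\lambda^{-|S|-|S'|}\|\Gamma_{S'}^{\dag}\Gamma_{S}\|_{F}^{2}\le\left(1+\frac{\kappa'}{\lambda}\right)^{2r}-1\le\frac{\gamma^{2}}6.
\]
The error therefore exceeds $\gamma$ with probability at most $\frac16$.

It remains to get the vectors to Bob. Scaled by $\sqrt\lambda$ and concatenated, they form a standard complex Gaussian shifted by a vector of squared length $h=2r\lambda\ge48$. Under the shifted law, the log-likelihood ratio against the unshifted law is normal, with mean $h$ and variance $2h$. So it is at most $2h$, except with probability $e^{-h/4}\le e^{-12}$. Conditioned on this event, the shifted law has density at most $2e^{2h}$ relative to the unshifted one.

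Alice samples the conditioned law by rejection from a shared list of unshifted Gaussians, and sends the accepted index. That index is at most $200e^{2h}$ with probability at least $0.99$. She thus sends $O(h)=O(r^{2}\kappa'/\gamma^{2})$ bits, and the total failure probability is below $\frac13$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{slope}]
For $|\rho|<\frac12$, we can generate Bob's vectors as
\[
u=u_{0}+\frac{\xi}{\sqrt2},\qquad v=v_{0}+\frac{\zeta}{\sqrt2},\qquad v_{0}=2\rho Wu_{0}+g_{0}.
\]
Here $\xi,\zeta,u_{0},g_{0}$ are independent centered Gaussians, with covariances $I$, $I$, $\frac12I$ and $(\frac12-2\rho^{2})I$ respectively. Fix $A$ and $B$, and let $\phi(u_{0},v_{0})=\EX_{\xi,\zeta}\Tr(\omega_{A}O(B,u,v))$. This function is smooth, with bounded derivatives. The only part of the covariance of $(u_{0},v_{0})$ that depends on $\rho$ is $\EX[v_{0}u_{0}^{\mathsf T}]=\rho W$. So the Gaussian interpolation formula gives
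\[
\frac{d}{d\rho}\EX[\phi]=\sum_{a,b}W(a,b)\,\EX\left[\frac{\partial^{2}\phi}{\partial v_{0}(a)\,\partial u_{0}(b)}\right].
\]
Differentiating the Gaussian densities of $\xi$ and $\zeta$ shows that the mixed derivative equals $2\EX_{\xi,\zeta}[\Tr(\omega_{A}O)\zeta(a)\xi(b)]$. Averaging over $A$ and $B$,
\begin{equation}
F'(\rho)=2\EX\left[\Tr\left(\omega_{A}O(B,u,v)\right)\,\zeta^{\mathsf T}W\xi\right].\label{deriv}
\end{equation}

Alice's and Bob's inputs are correlated, but only through the path that $u_{0}$ takes. So we condition on that path. Let $C_{1},\ldots,C_{4t-1}$ be the list $A_{1},B_{1},\ldots,B_{2t-1},A_{2t}$. Put $z_{0}=\hat u_{0}$ and $z_{i}=C_{i}z_{i-1}$. Condition on $u_{0}$, $g_{0}$, and all the $z_{i}$. This fixes $v_{0}$.

Choose $d\times D$ matrices $P_{i}$ whose columns form an orthonormal basis of $z_{i}^{\perp}$. Under the conditioning, the $C_{i}$ are independent, and $C_{i}$ is uniform among the orthogonal matrices that send $z_{i-1}$ to $z_{i}$. That is,
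\[
C_{i}=z_{i}z_{i-1}^{\mathsf T}+P_{i}C_{i}'P_{i-1}^{\mathsf T},
\]
where the $C_{i}'$ are independent Haar-random $D\times D$ orthogonal matrices. Name them $A_{j}'$ and $B_{j}'$ correspondingly. Then
\[
\zeta^{\mathsf T}W\xi=(\zeta^{\mathsf T}z_{4t-1})(z_{0}^{\mathsf T}\xi)+\zeta'^{\,\mathsf T}A_{2t}'B_{2t-1}'\cdots B_{1}'A_{1}'\xi',
\]
where $\xi'=P_{0}^{\mathsf T}\xi$ and $\zeta'=P_{4t-1}^{\mathsf T}\zeta$ are independent standard Gaussians. The first summand has expected absolute value at most $1$. So it contributes at most $2$ to (\ref{deriv}).

For the second summand, write $\alpha_{j}=(a_{j},b_{j})\in[D]^{2}$, and define
\[
\chi_{\alpha}=D^{(2t-1)/2}\,\zeta'(a_{2t})\,\xi'(b_{1})\prod_{j=1}^{2t-1}B_{j}'(b_{j+1},a_{j}).
\]
The summand equals $D^{-(2t-1)/2}\sum_{\alpha}\chi_{\alpha}\prod_{j}A_{j}'(\alpha_{j})$. The entries of $\sqrt D\,B_{j}'$ are orthonormal random variables, and each of the $4t$ indices occurs exactly once in $\chi_{\alpha}$. So the $\chi_{\alpha}$ are orthonormal.

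Let $Y_{\alpha}=\EX_{B',\xi,\zeta}[O\chi_{\alpha}]$. For every vector $w$, Bessel's inequality gives $\sum_{\alpha}\|Y_{\alpha}w\|^{2}\le\EX\|Ow\|^{2}\le\|w\|^{2}$. Thus $Y$ is normalized, and it is diagonal if the $O$'s are. Under the conditioning, $\omega_{A}$ depends only on $A'$, while $O$ depends only on the independent variables $B',\xi,\zeta$. So the second summand contributes
\[
2D^{-(2t-1)/2}\,\EX_{A'}\Tr\left(\omega_{A}H_{Y}(A_{1}',\ldots,A_{2t}')\right).
\]
In absolute value this is at most $2D^{-(2t-1)/2}\beta(q)$, or the same with $\beta_{\mathrm{diag}}$ in the diagonal case. The bound holds for every value of the conditioned variables, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{moment}]
We work in the Hilbert space of vector-valued functions of the signs, with $\langle\varphi,\psi\rangle=\EX_{x}\langle\varphi(x),\psi(x)\rangle$. View $H=H_{Y}$ as a multiplication operator on this space. Every function is a multilinear polynomial in the signs.

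Let $\partial_{j,i}$ be the operator that deletes $x_{j}(i)$ from each monomial containing it, and kills all other monomials. We use four facts:
\begin{enumerate}
\item[(i)] Multiplication by $x_{j}(i)$ equals $\partial_{j,i}+\partial_{j,i}^{\dag}$.
\item[(ii)] $\|\partial_{j,i}\|\le1$.
\item[(iii)] These operators and their adjoints commute with the $Y_{\alpha}$, and those with different $j$ commute with each other.
\item[(iv)] $\sum_{i}\partial_{j,i}^{\dag}\partial_{j,i}$ multiplies each monomial by its degree in the block $x_{j}$.
\end{enumerate}

For $S\subseteq[2t]$, let $\partial_{S,\alpha}=\prod_{j\in S}\partial_{j,\alpha_{j}}$, and let $\bar S$ be the complement of $S$. By (i) and (iii),
\[
H=\sum_{S\subseteq[2t]}H_{S},\qquad H_{S}=\sum_{\alpha}\partial_{S,\alpha}^{\dag}Y_{\alpha}\partial_{\bar S,\alpha}.
\]
Put $\nu(S)=|S|-t$. Then $H_{S}$ changes total degree by exactly $2\nu(S)$, and $H_S^\dag=H_{\bar S}$.

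We claim that if $\varphi$ and $\psi$ have total degree at most $L$, then
\begin{equation}
|\langle\varphi,H_{S}\psi\rangle|\le(ML)^{t/2}\left(\frac LM\right)^{|\nu(S)|/2}\|\varphi\|\,\|\psi\|.\label{step}
\end{equation}
By taking adjoints, we can assume $\nu(S)\ge0$. By Cauchy--Schwarz,
\[
|\langle\varphi,H_{S}\psi\rangle|^{2}\le\left(\sum_{\alpha}\|\partial_{S,\alpha}\varphi\|^{2}\right)\left(\sum_{\alpha}\|\partial_{\bar S,\alpha}Y_{\alpha}\psi\|^{2}\right).
\]
In the first factor, each index outside $S$ contributes $M$, and by (iv) each index in $S$ contributes at most $L$. So that factor is at most $M^{t-\nu(S)}L^{t+\nu(S)}\|\varphi\|^{2}$. By (ii) and normalization, the second factor is at most $\sum_{\alpha}\|Y_{\alpha}\psi\|^{2}\le\|\psi\|^{2}$. This proves (\ref{step}).

Now let $w$ be a constant unit vector, and expand
\[
w^{\dag}\EX[H^{2k}]w=\sum_{S_{1},\ldots,S_{2k}}\left\langle w,H_{S_{2k}}\cdots H_{S_{1}}w\right\rangle.
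\]
There are $16^{tk}$ terms. Consider a nonzero one. The vectors $\psi_{i}=H_{S_{i}}\cdots H_{S_{1}}w$ are homogeneous, and their degrees form a walk from $0$ back to $0$ with steps $2\nu(S_{i})$. Let $L$ be the maximum of the walk. Each step has size at most $2t$, so $L\le2tk<M$.Also $L>0$, since only $H_{[2t]}$ acts nontrivially on constants. The walk climbs to $L$ and comes back, so $\sum_{i}|\nu(S_{i})|\ge L$.

Applying (\ref{step}) with $\varphi=\psi_{i}$ and $\psi=\psi_{i-1}$ bounds each ratio $\|\psi_{i}\|/\|\psi_{i-1}\|$. Hence the term has absolute value at most
\[
(ML)^{tk}\left(\frac LM\right)^{L/2}\le M^{tk}L^{tk}e^{-\mu L/2}\le M^{tk}\left(\frac{2tk}{e\mu}\right)^{tk}\le\left(\frac{Mtk}{\mu}\right)^{tk},
\]
where the middle step maximizes over all real $L>0$. Summing over the terms proves the lemma.
\end{proof}

\begin{proof}[Proof of Corollary \ref{haar}]
First let the arguments be independent $D\times D$ matrices $Z_{1},\ldots,Z_{2t}$ of uniform signs. We have $\EX\|H_{Y}\|\le(\Tr\EX[H_{Y}^{2q}])^{1/(2q)}$, and the matrices have dimension $2^{q}$. So Lemma \ref{moment} with $k=q$ gives
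\begin{equation}
\EX\|H_{Y}(Z)\|\le\sqrt2\left(\frac{16D^{2}tq}{\mu}\right)^{t/2}.\label{signs}
\end{equation}
If $Y$ is diagonal, then each diagonal entry of $H_{Y}$ is a real polynomial $f$ of degree $2t$ with $\EX[f^{2}]\le1$. Bonami's inequality \cite{bonami} says that such an $f$ has $\EX[f^{2q}]\le(2q-1)^{2tq}$. So in this case
\begin{equation}
\EX\|H_{Y}(Z)\|\le\sqrt2\,(2q)^{t}.\label{signsdiag}
\end{equation}

For fixed orthogonal $V$ and $V'$, the map $Z\mapsto VZV'$ is an orthogonal transformation of $\mathbb{R}^{D^{2}}$. Absorbing it into the coefficients preserves $\sum_{\alpha}Y_{\alpha}^{2}$, and it preserves diagonality. Therefore (\ref{signs}) and (\ref{signsdiag}) still hold if each $Z_{j}$ is replaced by $V_{j}Z_{j}V_{j}'$, with all the $V_{j},V_{j}'$ independent and Haar-random.

Let $\Sigma_{j}$ be the diagonal matrix of singular values of $Z_{j}$. By the singular value decomposition, $V_{j}Z_{j}V_{j}'$ is distributed as $A_{j}S_{j}^{\mathsf T}\Sigma_{j}S_{j}$, where $A_{j},S_{j},\Sigma_{j}$ are independent and $A_{j},S_{j}$ are Haar-random. Its mean given $A_{j}$ is $\theta A_{j}$, where $\theta=\EX[\Tr\Sigma_{j}]/D$. Now $\Tr\Sigma_{j}^{2}=D^{2}$ and $\EX[\Tr\Sigma_{j}^{4}]=2D^{3}-D^{2}$. So by H\"older's inequality,
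\[
\EX[\Tr\Sigma_{j}]\ge\frac{(D^{2})^{3/2}}{(2D^{3})^{1/2}},\qquad\text{and hence}\qquad\theta\ge\sqrt{D/2}.
\]
Since $H_{Y}$ is multilinear, its conditional mean given $A=(A_1,\ldots,A_{2t})$ is $\theta^{2t}H_{Y}(A)$. By Jensen's inequality, $\EX\|H_{Y}(A)\|$ is at most $(2/D)^{t}$ times the right side of (\ref{signs}) or (\ref{signsdiag}). These are the two claimed bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Under $\mathcal{P}_{\rho}$, the vectors $Wu$ and $v$ are standard Gaussians with correlation $\rho$ in each coordinate. So once $d$ exceeds an absolute constant, $|\hat v^{\mathsf T}W\hat u-\rho|\le\frac1{200}$ with probability at least $\frac{23}{24}$. When $\rho=\pm\frac1{20}$ and this event occurs, the acceptance probability differs from $\frac12$ by at least $\frac9{400}>\frac1{50}$, in the direction of $\rho$.\footnote{The slack here also disposes of measurability questions for the worst-case schemes of Theorems \ref{main} and \ref{classical}. Alice and Bob can first round their inputs to sufficiently fine finite nets.}

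Let Bob guess the sign of $\rho$ by comparing his estimate with $\frac12$. He is right with probability at least $\frac23-\frac1{24}=\frac58$. Let $O(B,u,v)$ be the difference of the two operators of this measurement. For a classical description we can take it to be diagonal. Then
\[
F\left(\tfrac1{20}\right)-F\left(-\tfrac1{20}\right)\ge2\left(2\cdot\tfrac58-1\right)=\tfrac12.
\]
If there is a shared random string, we fix a value of it for which this inequality holds. We will show that $|F'|\le4$ whenever $q$ violates the claimed bound. The left side above is then at most $\frac25$, a contradiction.

If $q=0$, then $F$ is constant, because the distribution of $(B,u,v)$ does not depend on $\rho$. So assume $q\ge1$.

In the quantum case, put $y=(\ln D)/t$, and suppose $q\le yD^{2-1/t}/(256t)$. Then
\[
\frac{2tq}{D^{2}}\le\frac{ye^{-y}}{128}\le e^{-y/2},
\]
so $\mu\ge y/2>0$ and $64tq/\mu\le\frac12D^{2-1/t}$. Corollary \ref{haar} now gives
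\[
\beta(q)\le\sqrt2\cdot2^{-t/2}D^{(2t-1)/2}\le D^{(2t-1)/2}.
\]

In the classical case, suppose $q\le\frac18D^{2-1/(2t)}$. Then Corollary \ref{haar} gives
\[
\beta_{\mathrm{diag}}(q)\le\sqrt2\cdot2^{-t}D^{(2t-1)/2}\le D^{(2t-1)/2}.
\]
In both cases Lemma \ref{slope} yields $|F'|\le4$, as required.
\end{proof}

\end{document}
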